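# Hub Synthesis Via Least Squares

Claude

*Autonomous unpublished manuscript*

*More matter, with less art.*
— William Shakespeare, *Hamlet. Act ii. Sc. 2.*

## Abstract

Achlioptas, Fiat, Karlin and McSherry gave a spectral search algorithm for a low-rank random model of the web. Their main theorem says that it has vanishing relative error if hubs and authorities are linearly independent, the singular values are large, and the query is long. We give a short, self-contained proof, in which one least-squares inequality replaces the perturbation theory of the pseudoinverse. The spectral hypotheses are unchanged, and our hypothesis on the query is implied by the Euclidean-length condition used in the original proof. The original statement words that condition as a count of query terms. We show that such a count suffices if the query distribution is roughly uniform on its support, or if the singular values are linear in the number of pages. In general it does not suffice for any algorithm.

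## 1. Introduction

Kleinberg [10] ranks web pages by their links, treating them as hubs and authorities. Latent semantic analysis [6] retrieves documents by their words, through a low-rank approximation. Building on the spectral framework of Azar et al. [4], Achlioptas, Fiat, Karlin and McSherry [1] joined these ideas in a model where the same $k$ hidden concepts generate links, text and queries. Their algorithm *SP* combines existing pages into an ideal hub for the query and reports where that hub points. Their main theorem [1, Theorem 3.1] states that the output is close to the true authority vector.

The output is a product of three noisy factors: the query, a pseudoinverse, and a link matrix. The proof in [1] compares each factor with its noiseless version and multiplies out, which leaves seven error terms. It uses nine claims and a lemma, and it invokes Wedin's theorem on pseudoinverses [12] and a martingale estimate. That estimate and the final calculation are not written out. We know of no different proof in the literature.

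Here we prove the theorem with three short claims and two error terms. We never compare two pseudoinverses or two singular subspaces.

### 1.1. Overview and Discussion

We keep the last two factors together as one matrix $B$. This matrix is a least-squares fit: it predicts the outgoing links of a page from its incoming links and its text. The proof then runs as follows.

1. Some matrix fits the noiseless web exactly. On the data, $B$ fits at least as well as that matrix does. Hence $B$ nearly fits the noiseless web.
2. The expected query is a linear combination of noiseless pages. Hence $B$ nearly maps it to the correct answer.
3. Since $B$ has rank at most $k$, it lets little of the query's sampling noise through. This is a one-line variance computation.

One point of interpretation must be settled first. The statement in [1] asks that the query have many *terms*. The proof there, in its last paragraph, assumes instead that the expected query has large *Euclidean length*. We prove the theorem under that assumption, and in fact under a weaker one. The version with a bare count of terms is false in general (Proposition 4.2). Proposition 4.1 gives conditions under which it does follow. Neither proposition is needed for the main proof.

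### 1.2. Additional Related Work

Besides the model and the algorithm, we take three things from [1]: the synthetic hub with no authority component, the lower bound on the size of the correct answer, and the use of Weyl's inequality to identify the ranks. We prove all three afresh. The lower bound needs a different argument (Section 4.2).

Comparing a least-squares fit with the true coefficients is a standard device in statistics. The closest setting is principal component regression with noisy covariates, studied by Agarwal, Shah, Shen and Song [3]. Agarwal, Shah and Shen [2] treat prediction at new points in the row space of the data, which is the role our query plays. Their bounds carry logarithmic factors, for which the hypotheses here leave no room.

The output of *SP* also has the shape of a skeleton, or CUR, approximation. In that setting Chiu and Demanet [5] control the error on the observed block and then transfer it to the other rows and columns. Our second step is an instance of this principle. Hamm and Huang [8] give general perturbation bounds for such products. Applied as stated, their bounds charge for the full norm of the query noise, which can far exceed the norm of the expected query.

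### 1.3. Organization of the Paper

Section 2 recalls the model. Section 3 describes the algorithm and states the theorem. Section 4 examines the hypotheses. The appendix contains the complete proof of the theorem.

## 2. The Model

### 2.1. Links and Terms

There are $n$ pages, $\ell$ terms and $k$ concepts. The rows of $A,H\in\mathbb R^{n\times k}$ are the authority and hub topics of the pages. The rows of $S_A,S_H\in\mathbb R^{\ell\times k}$ record how authorities and hubs use each term. As in [1], all four matrices are nonnegative. The expected link counts and term counts are
$$W=HA^T,\qquad S=AS_A^T+HS_H^T .$$

### 2.2. Queries and Their Correct Answers

A searcher chooses a nonnegative topic $v\in\mathbb R^k$. The expected query and the correct answer are
$$q=S_Hv,\qquad a=Av .$$
We assume $q\neq0$.

The algorithm sees only *instantiations* $\widehat W,\widehat S,\widehat q$. Their entries are mutually independent counts in $[0,C]$, for a constant $C$, and their expectations are $W,S,q$.

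The *effective length* of the query is
$$L=\frac{\|q\|_2^2}{\nu},\qquad\text{where }\ \nu=\max_j\operatorname{Var}(\widehat q_j),$$
with $L=\infty$ if $\nu=0$. Since $\nu\le C^2$, we always have $L\ge\|q\|_2^2/C^2$. If each term from some set is included with the same probability $p\le 1/2$, then $L$ is the expected number of terms, up to a factor of two.

## 3. The Algorithm *SP*

### 3.1. Notation and Standard Facts

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. A matrix $Z$ has singular values $\sigma_1(Z)\ge\sigma_2(Z)\ge\cdots$, padded with zeros. Its column space is $\operatorname{col}(Z)$, its pseudoinverse is $Z^+$, and its singular value decomposition (SVD) truncated to $i$ terms is $Z_i$.

We use only the following textbook facts.

- **The SVD** [7]. The matrix $ZZ^+$ is the orthogonal projection onto $\operatorname{col}(Z)$, and $\|Z-Z_i\|=\sigma_{i+1}(Z)$. If $Z$ has rank $d$, then $\|Z^+\|=1/\sigma_d(Z)$, $\|Z\|_F^2\le d\|Z\|^2$, and $\|x^TZ\|\ge\sigma_d(Z)\|x\|$ for $x\in\operatorname{col}(Z)$.
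- **Weyl's inequality** [7]. $|\sigma_i(Z)-\sigma_i(Z')|\le\|Z-Z'\|$.
- **Monotonicity.** If $0\le Z\le Z'$ entrywise, then $\|Z\|\le\|Z'\|$, because $|x^TZy|\le|x|^TZ'|y|$.
- **Hoeffding's inequality** [9]. A sum of independent mean-zero variables, lying in intervals of lengths $c_i$, exceeds $t>0$ with probability at most $\exp(-2t^2/\sum_i c_i^2)$.
- **Nets** [11, Chapter 4]. The unit sphere of $\mathbb R^d$ has a $\frac14$-net of at most $9^d$ points. If $x$ and $y$ range over such nets, then $\|Z\|\le2\max x^TZy$.

Put
$$M=[W^T\,|\,S],\qquad \widehat M=[\widehat W^T\,|\,\widehat S],\qquad q'^T=[0^n\,|\,q^T],\qquad \widehat q'^T=[0^n\,|\,\widehat q^T].$$
We will assume that $M$ has rank $2k$, which forces $W$ to have rank $k$ (Claim A.1). We abbreviate
$$\mu=\sigma_{2k}(M),\qquad \lambda=\sigma_k(W),\qquad \kappa_M=\|M\|/\mu,\qquad \kappa_W=\|W\|/\lambda .$$
The last two ratios are called $r_{2k}(M)$ and $r_k(W)$ in [1].

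### 3.2. The Noiseless Case and Intuition

A row of $M$ lists the incoming links and the text of a page. The same row of $W$ lists its outgoing links. The vector $q'$ describes a page with no incoming links whose text is the expected query. We will write this page as a combination $u$ of real pages, with $u^TM=q'^T$ and $u^TW=a^T$. Then, for *every* matrix $B$,
$$q'^TB-a^T=u^T(MB-W).$$
So any approximate solution of $MB=W$ answers the expected query. There is no need to show that it is close to an exact solution.

### 3.3. The Algorithm

Given thresholds $\tau_M$ and $\tau_W$, *SP* proceeds as follows.

1. Let $m$ be the largest index with $\sigma_m(\widehat M)-\sigma_{m+1}(\widehat M)\ge\tau_M$.
2. Let $r$ be the largest index with $\sigma_r(\widehat W)-\sigma_{r+1}(\widehat W)\ge\tau_W$.
3. Form $B=(\widehat M_m)^+\,\widehat W_r$ and output $w^T=\widehat q'^TB$.

In [1] the thresholds are specified only by their order of growth. They must lie above the noise and below the gap to be detected. To make this precise, let
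$$\eta=3C\sqrt{2n+\ell},$$
and call the thresholds *admissible* if
$$\eta<\tau_M\le\mu-2\eta\qquad\text{and}\qquad\eta<\tau_W\le\lambda-2\eta .$$
Under the hypotheses below, and for large $n$, this covers all thresholds in $\omega(\sqrt n)$ that are at most $\mu/2$ and $\lambda/2$ respectively. It also covers $\tau_M=\tau_W=2\eta$, which requires no knowledge of the model beyond $C$.

### 3.4. The Main Theorem

**Theorem 3.1.** *Let $\widehat W,\widehat S,\widehat q$ be generated as in Section 2, with $\ell=O(n)$ and $M$ of rank $2k$. Suppose that*

1. $L\in\omega(k\,\kappa_W^2\kappa_M^2)$,
2. $\sigma_k(W)\in\omega(\kappa_M\sqrt n)$,
3. $\sigma_{2k}(M)\in\omega(\kappa_W\kappa_M\sqrt n)$.

*Then, with probability $1-o(1)$, the output $w$ of SP with admissible thresholds satisfies*
$$\frac{\|w-Av\|}{\|Av\|}\in o(1).$$

Conditions 2 and 3 are those of [1]. The proof in [1] assumes $\|q\|\in\omega(\sqrt k\,\kappa_W\kappa_M)$, which implies condition 1 because $L\ge\|q\|^2/C^2$. We do not need the further assumption in [1] that $HS_A^T$ has rank $k$, and $k$ may grow with $n$.

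The appendix proves an explicit error bound, inequality (3), with one term for each of the three conditions.

## 4. Discussion and Extensions

### 4.1. Counting the Terms of a Query

Let $T=\|q\|_1$ be the expected number of query terms. If the query has at least $t$ terms with probability at least $1/2$, then $T\ge t/2$. We therefore ask when large $T$ forces large $L$.

**Proposition 4.1.** *If the nonzero entries of $q$ are within a factor $K$ of one another, then $L\ge T/(CK)$. For arbitrary $q$, if $M$ has rank $2k$, then $L\ge T\mu/(C^2\sqrt{n\ell})$.*

*Proof.* Since $\operatorname{Var}(\widehat q_j)\le \mathbf E\,\widehat q_j^{\,2}\le Cq_j$, we have $\nu\le C\|q\|_\infty$. The first statement now follows from $\|q\|^2\ge T\|q\|_\infty/K$.

For the second, take $u$ from Claim A.1. Each $q_j$ is the inner product of $u$ with a column of $M$, and such a column has norm at most $C\sqrt n$. Thus $\|q\|_\infty\le C\sqrt n\,\|q\|/\mu$. Together with $T\le\sqrt\ell\,\|q\|$, this gives $\nu T\le C^2\sqrt{n\ell}\,\|q\|^2/\mu$. □

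So a query with $\omega(k\kappa_W^2\kappa_M^2)$ terms satisfies condition 1 whenever $K=O(1)$ or $\mu=\Omega(n)$. In general, $\omega(k\kappa_W^2\kappa_M^2\cdot n/\mu)$ terms suffice. The extra factor $n/\mu$ cannot be avoided, because a query may consist entirely of words that two topics share.

**Proposition 4.2.** *Let the integers $s,N,t$ tend to infinity with $t=o(\sqrt{N/s})$. There are instances of the model with $k=2$, $C=1$ and $n,\ell=\Theta(N)$, each with two query topics, such that:*

- *$W$ and $HS_A^T$ have rank $2$, and $M$ has rank $4$;*
- *all nonzero singular values of $W$ and $M$ lie in $[\sqrt{sN},\sqrt{3sN}]$;*
- *for either topic, the query has $(1+o(1))t$ terms with probability $1-o(1)$;*
- *every algorithm, on one of the two topics, has relative error at least $1/2$ with probability at least $1/2-o(1)$.*

*Proof.* Partition the pages into hub sets $P_1,P_2$ of size $N$ and authority sets $Q_1,Q_2$ of size $s$. Partition the terms into a shared set $R_0$ of size $N$, specific sets $R_1,R_2$ of size $s$, and two single terms $z_1,z_2$. For $i=1,2$, let the $i$-th columns of $H$, $A$, $S_A$, $S_H$ be, respectively,
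$$\mathbf 1_{P_i},\qquad \mathbf 1_{Q_i},\qquad \mathbf 1_{\{z_i\}},\qquad \mathbf 1_{R_i}+\sqrt{s/N}\,\mathbf 1_{R_0}.$$
All instantiations are Bernoulli.

The matrix $HS_A^T$ has rank $2$, and $W$ has two nonzero singular values, both $\sqrt{sN}$. The nonzero entries of $M$ form three blocks on disjoint rows and columns. Two are all-ones blocks of size $s\times(N+1)$, each with singular value $\sqrt{s(N+1)}$. The third comes from $HS_H^T$. Its nonzero singular values are $\sqrt{sN}$ and $\sqrt{3sN}$, since $H^TH=NI$ and $S_H^TS_H=\left(\begin{smallmatrix}2s&s\\ s&2s\end{smallmatrix}\right)$.

Take the topics $(\theta,0)$ and $(0,\theta)$, where $\theta=t/\sqrt{sN}$. Under either topic, each term of $R_0$ is included independently with probability $t/N$. The probability that any other term appears is at most $\theta s=t\sqrt{s/N}=o(1)$. Chebyshev's inequality now gives the stated number of terms.

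Use the same web and the same sample from $R_0$ for both topics. The two inputs then coincide with probability $1-o(1)$. The correct answers $\theta\mathbf 1_{Q_1}$ and $\theta\mathbf 1_{Q_2}$ are orthogonal and of equal length, so no vector has relative error below $1/2$ for both. Hence the two failure probabilities sum to at least $1-o(1)$. □

In these instances $k$, $\kappa_W$ and $\kappa_M$ are bounded. Every hypothesis of [1, Theorem 3.1] therefore holds if the query condition is read as a bare count. Moreover, $n/\mu=\Theta(\sqrt{N/s})$, so the count can be any unbounded quantity in $o(n/\mu)$.

### 4.2. The Role of Nonnegativity

The last inequality in (1) below is Lemma A.7 of [1]. Its derivation there uses the assertion that the synthetic hub $u$ lies in $\operatorname{col}(W)$ [1, Claim A.6]. That assertion can fail. For $k=1$, the nonzero vector $u$ is orthogonal to $A$, so it is not a multiple of $H$ if $\langle A,H\rangle>0$. The inequality itself is correct. We derive it from the nonnegativity of the model matrices, which the main proof uses nowhere else.

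### 4.3. If the Model Is Only Approximately Low Rank

Suppose $\widehat M$ is an instantiation of $M+E$. Our proof applies unchanged with $\eta+\|E\|$ in place of $\eta$ as the bound on $\|\widehat M-M\|$, provided the same change is made in the definition of admissibility. The conclusion of Theorem 3.1 therefore persists when
$$\|E\|\in o\big(\min\{\lambda/\kappa_M,\ \mu/(\kappa_W\kappa_M)\}\big).$$
Theorem 3.2 of [1], stated there without proof, allows a larger $E$. We make no claim about that range.

## A. Appendix: Proof of Theorem 3.1

We construct the hub, prove the least-squares inequality, and check that *SP* truncates at the right ranks. The theorem then follows from one identity.

### A.1. The Synthetic Hub

**Claim A.1.** *If $M$ has rank $2k$, then $W$ has rank $k$ and $MM^+W=W$. Moreover, there is a vector $u\in\mathbb R^n$ with*
$$u^TM=q'^T,\qquad u^TW=a^T,\qquad \mu\|u\|\le\|q\|\le\frac{\|M\|}{\lambda}\,\|a\|. \tag{1}$$

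*Proof.* Every column of $M=[AH^T\,|\,AS_A^T+HS_H^T]$ is a combination of the $2k$ columns of $[A\,|\,H]$. As $M$ has rank $2k$, these columns form a basis of $\operatorname{col}(M)$. In particular $A$ and $H$ have rank $k$. So $W=HA^T$ has rank $k$, and $\operatorname{col}(W)=\operatorname{col}(H)\subseteq\operatorname{col}(M)$. This gives $MM^+W=W$ and $WW^+H=H$.

Inner products with a basis can be prescribed freely, so some $u\in\operatorname{col}(M)$ has $u^TA=0$ and $u^TH=v^T$. Substituting gives the two equalities in (1). Since $u\in\operatorname{col}(M)$, we also have $\mu\|u\|\le\|u^TM\|=\|q\|$. Finally,
$$q^T=u^THS_H^T=u^TWW^+HS_H^T=a^TW^+\,HS_H^T .$$
Here $\|W^+\|=1/\lambda$, and $\|HS_H^T\|\le\|S\|\le\|M\|$ because $0\le HS_H^T\le S$ entrywise. □

### A.2. The Least-Squares Inequality

**Claim A.2.** *Suppose $MG=W$, $\|X-M\|\le\varepsilon$ and $\|Y-W\|\le\varepsilon$. Then $B=X^+Y$ satisfies*
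$$\|MB-W\|\le\varepsilon\,(2+\|G\|+\|B\|).$$

*Proof.* The orthogonal projection $I-XX^+$ annihilates $X$, so $Y-XB=(I-XX^+)(Y-XG)$. Hence
$$\|Y-XB\|\le\|Y-XG\|=\|(Y-W)+(M-X)G\|\le\varepsilon(1+\|G\|).$$
The matrices $W-MB$ and $Y-XB$ differ by at most $\varepsilon(1+\|B\|)$ in norm. □

### A.3. The Truncation

Write $\gamma=\|W\|/\mu$.

**Claim A.3.** *With admissible thresholds, the following holds with probability at least $1-e^{-n}$ over $\widehat W$ and $\widehat S$. Both $\|\widehat M_m-M\|$ and $\|\widehat W_r-W\|$ are at most $2\eta$, and $B=(\widehat M_m)^+\widehat W_r$ has rank at most $k$ and norm at most $2\gamma$.*

*Proof.* Let $d=2n+\ell$. For fixed unit vectors $x,y$, Hoeffding's inequality with $c_{ij}=C|x_iy_j|$ shows that $x^T(\widehat M-M)y>\eta/2$ has probability at most $e^{-9d/2}$. A union bound over two nets gives $\|\widehat M-M\|\le\eta$, except with probability $9^de^{-9d/2}\le e^{-n}$. Assume this bound holds. Passing to a submatrix, $\|\widehat W-W\|\le\eta$ as well.

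By Weyl's inequality, $\sigma_{2k}(\widehat M)\ge\mu-\eta$, while $\sigma_i(\widehat M)\le\eta$ for $i>2k$. So the gap at index $2k$ is at least $\mu-2\eta\ge\tau_M$, and every later gap is at most $\eta<\tau_M$. Thus $m=2k$ and
$$\|\widehat M_m-M\|\le\sigma_{2k+1}(\widehat M)+\eta\le2\eta .$$
The same argument gives $r=k$ and $\|\widehat W_r-W\|\le2\eta$. In particular $B$ has rank at most $k$. Admissibility implies $\mu>3\eta$ and $\|W\|\ge\lambda>3\eta$, so
$$\|B\|\le\frac{\|W\|+\eta}{\mu-\eta}\le2\gamma .\qquad\square$$

### A.4. Bounding the Error

Fix $\widehat W$ and $\widehat S$ for which Claim A.3 holds. This fixes $B$ and, by independence, leaves the distribution of $\widehat q$ unchanged. By (1),
$$w^T-a^T=(\widehat q'-q')^TB+u^T(MB-W). \tag{2}$$

*The first term.* The entries of $\widehat q'-q'$ are independent, with mean zero and variance at most $\nu$. Also, (1) gives $\gamma\|q\|\le\kappa_W\kappa_M\|a\|$. Therefore
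$$\mathbf E\,\|(\widehat q'-q')^TB\|^2\le\nu\|B\|_F^2\le4\nu k\gamma^2\le\frac{4k\,\kappa_W^2\kappa_M^2}{L}\,\|a\|^2 .$$

*The second term.* By (1), $\|u\|\le\kappa_M\|a\|/\lambda$. Apply Claim A.2 with $X=\widehat M_m$, $Y=\widehat W_r$, $\varepsilon=2\eta$ and $G=M^+W$, noting that $\|G\|\le\gamma$. Since $\gamma/\lambda=\kappa_W/\mu$, we get
$$\|u^T(MB-W)\|\le\frac{\kappa_M\|a\|}{\lambda}\cdot2\eta\,(2+3\gamma)=\Big(\frac{4\eta\,\kappa_M}{\lambda}+\frac{6\eta\,\kappa_W\kappa_M}{\mu}\Big)\|a\| .$$

Now apply Markov's inequality to the squared norm of the first term of (2). For every $\delta\in(0,1)$, with probability at least $1-\delta-e^{-n}$,
$$\frac{\|w-a\|}{\|a\|}\ \le\ 2\sqrt{\frac{k\,\kappa_W^2\kappa_M^2}{\delta L}}\ +\ \frac{4\eta\,\kappa_M}{\sigma_k(W)}\ +\ \frac{6\eta\,\kappa_W\kappa_M}{\sigma_{2k}(M)} . \tag{3}$$

By condition 1, the first summand is $o(1)$ if $\delta$ tends to zero slowly enough. Since $\eta=O(\sqrt n)$, conditions 2 and 3 say exactly that the other two summands are $o(1)$. This proves Theorem 3.1. □
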